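# The Latent Dimension of Shift-Invariant Encoders for Inertial Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the asymptotic cost, in latent variables, of removing translation symmetry continuously from an inertial manifold. Suppose the manifold is a graph over the first $n$ Fourier modes, so that its dimension is $m=2n$. Aligning the phase of the first mode, as the shift-equivariant Inertial Manifold Neural Operator does, leaves $m-1$ coordinates, but these are discontinuous where that mode vanishes. We prove that a continuous encoder that determines every state up to a shift requires
$$\left(\tfrac32+o(1)\right)m$$
coordinates, and that this many suffice. The general theory of separating invariants places this number only between $m-1$ and $2m-1$. If the encoder may fail on a set of codimension $c$, the optimal dimension is $m+\min\{c,m/2\}+o(m)$. The lower bounds also hold for sufficiently accurate approximate encoders, regardless of network size.

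## 1 Introduction

An inertial manifold reduces the long-time behavior of a dissipative PDE to finitely many variables [12]. On a periodic domain, the equation often commutes with translations, and each pattern then occurs on the manifold together with all of its shifts. Reduced-order models commonly remove this repetition by separating the shape of a solution from its position [4, 15, 17].

Xie and Rowley [20] build this separation into the shift-equivariant variant (IMNO-SE) of their Inertial Manifold Neural Operator. The input is shifted until its first Fourier coefficient $\hat u_1$ is positive, and the aligned field is encoded as a latent vector. One aim is a more compact latent representation. The alignment is undefined when $\hat u_1=0$, however, and their universal approximation theorem concerns only the model without alignment.

The singularity of this alignment is well known. Budanur, Cvitanović, Davidchack and Siminos [4] handle close approaches to it by rescaling time, and Dym, Lawrence and Siegel [11] show for several groups that no continuous choice of representatives exists. Related topological limits of autoencoders are studied in [14]. But an encoder need not choose representatives. It only has to tell orbits apart, and this can always be done continuously. We therefore ask: *how many latent variables does a shift-invariant encoder need if it is continuous across $\hat u_1=0$?*

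The closest earlier results give a wide range. The orbit space of an $m$-dimensional manifold has dimension $m-1$, so the Menger–Nöbeling theorem provides $2m-1$ coordinates. Cahill, Contreras and Contreras-Hip [6] obtain bounds of this type for discrete translations. Dym and Gortler [10] obtain them for general group actions, and show that about $m$ invariants suffice if a lower-dimensional set is discarded. For phase retrieval, where the circle rotates all coordinates at the same speed, the factor two is asymptotically necessary [13]. We know of no determination of the factor for translations, which rotate different modes at different speeds.

We show that the factor is $3/2$. A continuous symmetry reduction thus needs about fifty percent more variables than no reduction at all, yet substantially fewer than the general embedding theorems provide. We also determine how the optimal dimension depends on the size of the set on which the encoder may fail.

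Section 2 sets up the problem. Section 3 states the main theorem, and Section 4 treats encoders with singular sets. Section 5 gives examples, and Section 6 lists remaining questions. The appendix contains the proofs of the two theorems.

## 2 Background

### 2.1 Problem Setting

Identify the group of shifts with $G=\{g\in\mathbb C:|g|=1\}$. It acts on a space $V=\mathbb C^n$ of Fourier coefficients by
$$(gu)_l=g^{k_l}u_l,\qquad l=1,\dots,n,$$
where the wavenumbers $k_l$ are positive integers. Let $\mu_k$ be the number of modes with wavenumber $k$. We assume throughout that
$$\mu_1\ge\mu_2\ge\mu_3\ge\cdots. \tag{1}$$
The main example is $k_l=l$, the space of real mean-zero trigonometric polynomials of degree at most $n$. There $\mu_1=1$, and $V/G$ is the cone over the weighted projective space $\mathbb P(1,2,\dots,n)$.

**Definition 1 (Invariant encoder).** An *invariant encoder* on a $G$-invariant set $U\subset V$ is a continuous map $E:U\to\mathbb R^d$ such that
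$$E(u)=E(v)\iff v\in Gu.$$
We write $d_*(V)$ for the least $d$ for which an invariant encoder exists on all of $V$.

### 2.2 Inertial Manifolds and Phase Alignment

Let $\mathcal G:H\to H$ be the continuous one-step solution operator of a shift-equivariant PDE. As in [20], suppose that there is a flow-normally hyperbolic inertial manifold $\mathcal M$ with a continuous asymptotic phase map $\Pi:H\to\mathcal M$. We take $\mathcal M$ to be shift-invariant and to be a graph over $V=PH$, where $P$ is a Fourier projection.

Then $P:\mathcal M\to V$ is an equivariant homeomorphism, so $m=2n$ latent variables suffice without symmetry reduction. Uniqueness of the asymptotic phase implies that $\Pi$ fixes $\mathcal M$ pointwise and commutes with $\mathcal G$ and with shifts.

Phase alignment sends $u$ to the shift $\pi(u)$ whose first Fourier coefficient is positive. An IMNO-SE encoder has the form $\mathcal E_\theta\circ\pi$. The continuous shift-invariant maps are exactly the compositions of this form, with continuous $\mathcal E_\theta$, that extend continuously across $\hat u_1=0$.

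## 3 Continuous Shift-Invariant Encoders

### 3.1 The Optimal Latent Dimension

**Theorem 1 (Optimal latent dimension).** *Assume (1).*

1. *There is a proper semialgebraic invariant encoder $E:V\to\mathbb R^d$ with*
$$d\le 3n+\mu_1+o(n),$$
*where the term $o(n)$ depends only on $n$.*

2. *In every ball about the origin of $V$ there is a compact invariant set $K$, with a number $\delta>0$, such that the following holds. If*
$$d<3n-5\log_2n-8,$$
*then every continuous invariant map $K\to\mathbb R^d$ takes the same value at two points $u,v$ with $\operatorname{dist}(u,Gv)\ge\delta$.*

*In particular, $d_*(V)=3n+o(n)$ whenever $\mu_1=o(n)$.*

Appendix A contains the proof. The consequence for the PDE is immediate.

**Corollary 1.** *In the setting of Section 2.2, consider continuous maps $\mathcal E:H\to\mathbb R^d$ such that $\mathcal E(u)=\mathcal E(v)$ exactly when $\Pi(u)$ and $\Pi(v)$ differ by a shift. If $\mu_1=o(n)$, the least possible $d$ is $(3/2+o(1))m$. This asymptotic dimension is attained with closed latent dynamics: $\mathcal E\circ\mathcal G=F\circ\mathcal E$ for a continuous map $F:\mathbb R^d\to\mathbb R^d$.*

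*Proof.* Restricting any such map to $\mathcal M\cong V$ gives an invariant encoder, so $d\ge d_*(V)$. Conversely, take $\mathcal E=E\circ P\circ\Pi$ with $E$ from Theorem 1. Since $E$ is proper, it identifies $\mathcal M/G$ with a closed subset of $\mathbb R^d$. The map induced there by $\mathcal G$ extends to $\mathbb R^d$ by Tietze's theorem. ∎

**Remark 1.** The number $\delta$ does not depend on the encoder. Below the threshold in part 2, any continuous invariant network, followed by any decoder, has reconstruction error at least $\delta/2$ somewhere on $K$, even when the error is measured up to shifts. Neither width nor depth removes this error.

**Remark 2.** The term $\mu_1$ cannot be omitted. If every wavenumber equals one, then $\mu_1=n$ and the problem is phase retrieval, where about $4n$ measurements are needed [13].

### 3.2 Where the Factor $3/2$ Comes From

Both bounds reflect the fact that half of all integers are odd. For the lower bound, we place a family of states parametrized by a complex projective space away from the states of half the spatial period. There is room for a family of real dimension about $n$. The perturbations of these states form a twisted bundle, and each dimension of the family costs about one latent variable beyond the initial $2n$.

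For the upper bound, we sort the modes into levels according to the power of two dividing their wavenumber. To certify that two states are not shifts of each other, we keep four real numbers per mode on one level, three on the levels below it, and two on the levels above it. Each level has about as many modes as all higher levels together, so the average is three.

This certificate requires a relative phase between the two states, which is not available globally. The nilpotence theorem of stable homotopy theory lets us introduce one at a cost of $o(n)$ variables. Weber's embedding theorem then converts the certificate into an encoder.

## 4 Encoders with a Singular Set

Phase alignment gives an invariant encoder with $2n-1$ coordinates outside a subspace of codimension two. One may hope to make the exceptional set much thinner at little cost.

**Definition 2.** For an integer $c\ge1$, let $d_c(V)$ be the least $d$ for which there is an invariant encoder $V\setminus N\to\mathbb R^d$, for some closed invariant semialgebraic set $N$ of real codimension at least $c$. The empty set is allowed.

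**Theorem 2 (Dimension versus codimension).** *Assume (1). For $1\le c\le n$,*
$$2n+c-5\log_2n-8\ \le\ d_c(V)\ \le\ 2n+c-1.$$
*Consequently, if $\mu_1=o(n)$, then uniformly in $c\ge1$,*
$$d_c(V)=2n+\min\{c,n\}+o(n).$$

**Remark 3.** For $c\le n$, the upper bound is attained by generic linear combinations of invariant polynomials, by the usual projection argument [6, 10]. These encoders are therefore optimal up to $O(\log n)$. At $c=n$ the behavior changes: a further $o(n)$ variables remove the singular set entirely, whereas the projection argument would call for about $n$ more.

## 5 Examples

### 5.1 Kuramoto–Sivashinsky Equation

For two modes with wavenumbers $1$ and $2$, the map
$$E(u)=\bigl(|u_1|^4-|u_2|^2,\ 2u_1^2\bar u_2\bigr)\in\mathbb R\times\mathbb C$$
is an invariant encoder. Indeed, it is the Hopf map of $(u_1^2,u_2)$, and changing the sign of $u_1$ is a shift by half a period. Continuity is therefore free for the two-mode interaction that underlies the $L=4\pi$ experiment in [20]. By contrast, Theorem 1 gives $d_*(V)>2n$ for every $n\ge34$.

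The lower bound applies to the global attractor itself. For the mean-zero equation with period $L>2\pi$, the zero solution has $n=\lceil L/2\pi\rceil-1$ unstable modes. Its local strong unstable manifold lies in the attractor and is an equivariant graph over a ball in these modes. By part 2 of Theorem 1, a continuous invariant map that separates the shift orbits in the attractor needs at least $3L/(2\pi)-O(\log L)$ coordinates.

### 5.2 Systems and Two-dimensional Flows

For a one-dimensional field with $p$ components and a common cutoff, each retained wavenumber has multiplicity $p$. For Kolmogorov flow, shifts act in one direction only. A circular Fourier cutoff then satisfies (1) with $\mu_1=O(\sqrt n)$.

Modes fixed by all shifts can be appended to the encoder unchanged, and in both cases there are $o(n)$ of them. The factor $3/2$ therefore holds for these Galerkin spaces and for every equivariant graph over them.

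## 6 Conclusion

The variable saved by phase alignment depends on its singular set. Up to lower-order terms, each further unit of codimension costs one latent variable until the total reaches $3m/2$, and at that point no singular set is needed.

Our upper bound is an existence result. It gives no practical formula for the encoder and no explicit rate for the term $o(n)$. We do not know whether that term can be reduced to $O(\log n)$, or whether polynomial encoders attain the factor $3/2$. The corresponding factors for shifts in several directions, and for shifts combined with reflections, also remain to be found.

## Appendix

## A. Proof of Theorems 1 and 2

Section A.1 introduces notation and states the published results that we use. Section A.2 proves five lemmas, which Section A.3 combines.

### A.1 Basic settings and properties

**Wavenumbers.** Let $V^q\subset V$ be the span of the modes whose wavenumbers are divisible by $q$, and let $\pi_q$ be the orthogonal projection onto it. The stabilizer of $u\ne0$ is the cyclic group $\mathbb Z_{q(u)}$, where $q(u)=\gcd\{k_l:u_l\ne0\}$.

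Write $\nu_2$ for the 2-adic valuation. The *level* of the mode $l$ is $j_l=\nu_2(k_l)$, and $n_j$ is the number of modes of level $j$. Assumption (1) gives $k_l\le n$ and
$$\dim_{\mathbb C}V^q\le\frac nq,\qquad n_j-\sum_{i>j}n_i=\sum_{i\ge1}(-1)^{i-1}\mu_{i2^j}\le\mu_1. \tag{2}$$

**Semialgebraic sets.** We use the standard facts on semialgebraic dimension and triangulation [3]. For a representation of a compact Lie group, finitely many invariant polynomials separate the orbits. The orbit space of a compact invariant semialgebraic set is therefore a finite polyhedron, and closed invariant semialgebraic subsets give subpolyhedra.

**Odd maps.** Let $\Gamma$ be a compact Lie group with a closed subgroup $T$ of index two. We call the elements of $\Gamma\setminus T$ *swaps*. All $\Gamma$-sets below are invariant subsets of orthogonal representations. A continuous map $Y\to\mathbb R^d$ is *odd* if it is $T$-invariant and changes sign under swaps. Let $\operatorname{ind}Y$ be the least $d$ for which a nowhere vanishing odd map exists.

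**Euler classes.** For a real vector bundle $\eta$ over a finite complex $B$, let $\omega(B;\eta)$ be the zeroth stable cohomotopy group of the Thom spectrum $B^{-\eta}$. The zero section defines the stable Euler class $\gamma(\eta)\in\omega(B;\eta)$. This class is natural and multiplicative under direct sums, and it vanishes if $\eta$ has a nowhere vanishing section. We write $k\eta$ for the sum of $k$ copies of $\eta$.

We use the following three results.

* **(W)** Weber's theorem [19]. Let $X$ be a finite simplicial complex, and let $\widetilde X\subset X\times X$ be the union of the products of disjoint closed simplices. Suppose that $2d\ge3(\dim X+1)$ and that some continuous map $\widetilde X\to\mathbb R^d\setminus\{0\}$ changes sign when the factors are exchanged. Then $X$ embeds piecewise linearly in $\mathbb R^d$.

* **(E)** Completeness of the Euler class [8, Part II]. If $\eta$ has rank $d$, $\dim B<2(d-1)$ and $\gamma(\eta)=0$, then $\eta$ has a nowhere vanishing section.

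* **(N)** The Hopkins–Smith form of the nilpotence theorem [9]; see [16] and [5, Appendix B]. There is a positive integer-valued function $f(D)=o(D)$ with the following property. For every connective 2-local spectrum $R$ and every $i\le D$, each element of $\pi_iR$ of $MU$-Adams filtration at least $f(D)$ is zero. Here $MU$ denotes complex cobordism.

### A.2 Preliminary lemmas

The first lemma adapts two classical properties of the index of an involution [7].

**Lemma 1 (Index bounds).**

*(a) If $Z$ is closed and invariant in $Y$, then $\operatorname{ind}Y\le\operatorname{ind}Z+\operatorname{ind}(Y\setminus Z)$.*

*(b) If $Y$ is semialgebraic and no swap fixes a point of $Y$, then $\operatorname{ind}Y\le\dim Y+1$.*

*Proof.* (a) We may assume $Z\ne\emptyset$. Extend a nowhere vanishing odd map on $Z$ to $Y$ by Tietze's theorem, and average over $\Gamma$ with signs to make the extension odd. Normalize a nowhere vanishing odd map on $Y\setminus Z$, multiply it by $\operatorname{dist}(\cdot,Z)$, and extend it by zero. The two resulting maps have no common zero.

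(b) Let $I$ be a $T$-invariant polynomial map that separates $T$-orbits, and fix a swap $\tau$. Then $J(y)=I(y)-I(\tau y)$ is odd and has no zero on $Y$. For each $y$, the linear maps $A$ into $\mathbb R^d$ with $AJ(y)=0$ form a subspace of codimension $d$. If $d>\dim Y$, the union of these subspaces has positive codimension, so some $AJ$ has no zero. ∎

The next lemma allows an auxiliary vector to be attached to each point without losing an obstruction.

**Lemma 2 (Auxiliary variables).** *Let $Y$ be a compact semialgebraic $\Gamma$-set, and let $\rho:Y\to[0,\infty)$ be continuous, invariant and semialgebraic. Let $W$ be an orthogonal representation on which the stabilizer of every point with $\rho>0$ acts trivially, so that $W$ defines a vector bundle $\xi$ over $\{\rho>0\}/\Gamma$. Suppose that $\gamma(\xi)$ vanishes 2-locally on $C_t=\{\rho\ge t\}/\Gamma$ for every $t>0$. Put*
$$Y'=\{(y,z)\in Y\times W:|z|=\rho(y)\}.$$
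*Then, for every vector bundle $\eta$ over $Y/\Gamma$, the pullback $\omega(Y/\Gamma;\eta)\to\omega(Y'/\Gamma;\eta)$ is injective after localization at 2.*

*Proof.* Localize all groups at 2. Let $B'=Y'/\Gamma$ and $B''=\{(y,z):|z|\le\rho(y)\}/\Gamma$. Suppose that a class $\alpha$ pulls back to zero on $B'$. Its pullback to $B''$ then vanishes on a regular neighborhood of $B'$.

The part of $B''$ where $\rho=0$ lies in $B'$. By compactness, the neighborhood contains $A=B'\cup\{\rho\le t\}$ for some $t>0$. The pullback of $\alpha$ therefore comes from the relative group of $(B'',A)$.

Over $C_t$, the spaces $B''$ and $B'$ are the disc and sphere bundles of $\xi$. With $\partial_t=\{\rho=t\}/\Gamma$, excision identifies the relative group with $\omega(C_t,\partial_t;\eta-\xi)$. Restriction to the zero section recovers $\alpha$, and it factors through the map
$$\omega(C_t,\partial_t;\eta-\xi)\longrightarrow\omega(C_t,\partial_t;\eta)$$
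given by multiplication by $\gamma(\xi|_{C_t})=0$. Hence $\alpha=0$. ∎

The following lemma is our only use of (N). It verifies the hypothesis of Lemma 2 for bundles of rank much smaller than the dimension of the base.

**Lemma 3 (Sublinear vanishing).** *Let $\xi$ be the bundle of traceless Hermitian endomorphisms of a rank-two Hermitian bundle over a finite complex $C$ with $\dim C\le D$. Then $\gamma(2f(D)\xi)$ vanishes 2-locally.*

*Proof.* The bundle $2\xi\cong\xi\otimes\mathbb C$ is complex. On the projectivization of the rank-two bundle it has a nowhere vanishing section, namely the reflection in the tautological line. By the projective bundle theorem, pullback to the projectivization is injective on $MU^*$. So the $MU$-Euler class of $2\xi$ is zero.

Let $R_k$ be the Spanier–Whitehead dual of $C^{-2k\xi}$, so that $\omega(C;2k\xi)=\pi_0R_k$. Under the Thom isomorphism, the image of $\gamma(2\xi)$ in $\pi_0(MU\wedge R_1)$ is that $MU$-Euler class. Thus $\gamma(2\xi)$ has filtration at least one.

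The class $\gamma(2k\xi)$ is the image of the $k$th smash power of $\gamma(2\xi)$ under the product $R_1^{\wedge k}\to R_k$. It therefore has filtration at least $k$. Since $\Sigma^DR_k$ is connective, (N) applies with $k=f(D)$. ∎

We also need continuous functions that detect the stabilizer of a state. For each wavenumber $q$ occurring in $V$, set
$$\chi_q(u)=\Bigl(\min_{q'\nmid q}\operatorname{dist}(u,V^{q'})-\operatorname{dist}(u,V^q)\Bigr)_+ ,$$
where $q'$ ranges over positive integers. Only finitely many distinct subspaces occur, so $\chi_q$ is continuous, invariant and semialgebraic.

**Lemma 4 (Stabilizer cutoffs).** *Let $u\ne0$. If $\chi_q(u)>0$, then $\pi_qu$ has stabilizer exactly $\mathbb Z_q$. The set $\{q:\chi_q(u)>0\}$ is totally ordered by divisibility, and its least element is $q(u)$.*

*Proof.* If $\pi_qu\in V^{q'}$ for some $q'\nmid q$, then $\operatorname{dist}(u,V^{q'})\le\operatorname{dist}(u,V^q)$, so $\chi_q(u)=0$. This proves the first claim. It also shows that $q(u)\mid q$ whenever $\chi_q(u)>0$.

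Next, $u\in V^{q'}$ exactly when $q'\mid q(u)$, so $\chi_{q(u)}(u)>0$. Finally, if neither of $q,q'$ divides the other, positivity of both cutoffs would make each of the two distances strictly smaller than the other. ∎

The last lemma drives the lower bounds. It uses the K-theoretic integrality method of Atiyah and Hirzebruch [1], in the form of divisibility of Euler classes [2].

**Lemma 5 (A Borsuk–Ulam inequality).** *Let $1\le r\le n$ and $\epsilon>0$, and put*
$$\Omega=\{(z,w)\in\mathbb C^r\times V:|z|=1,\ |w|=\epsilon\}.$$
*Let $T=G$ act on $z$ by scalar multiplication and on $w$ by shifts. Let $\Gamma=G\times\mathbb Z_2$, where the second factor acts by $(z,w)\mapsto(z,-w)$. Then*
$$\operatorname{ind}\Omega\ge2n+2r-4\log_2n-7.$$

*Proof.* Let $e=\lceil\frac12\operatorname{ind}\Omega\rceil$. Extend a nowhere vanishing odd map $\Omega\to\mathbb C^e$ homogeneously in $w$. This gives a proper, fiberwise odd map over $\mathbb{CP}^{r-1}$ from $\bigoplus_l\mathcal O(k_l)$ to the trivial bundle $\mathbb C^e$.

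In $\mathbb Z_2$-equivariant K-theory, the pullback of the Thom class of the target is a multiple of the Thom class of the source. Restrict this relation to the zero section, and evaluate characters at the nontrivial element of $\mathbb Z_2$. We find that $\prod_l(1+y^{k_l})$ divides $2^e$ in
$$K(\mathbb{CP}^{r-1})=\mathbb Z[y]/(y-1)^r.$$
Since $1+y$ divides $1+y^k$ for odd $k$, there is $\alpha\in\mathbb Z[y]$ with
$$2^e\equiv\alpha(y)(1+y)^{n_0}\prod_{k_l\text{ even}}(1+y^{k_l})\pmod{(y-1)^r}.$$

Substitute $y=1+2t$, and put $b=e-n$ and $A(t)=\alpha(1+2t)$. Then
$$2^b(1+t)^{-n_0}\equiv A(t)Q(t)\pmod{t^r},\qquad Q(t)=\prod_{k_l\text{ even}}\frac{1+(1+2t)^{k_l}}2. \tag{3}$$
Comparing constant terms gives $b\ge0$.

For $i\ge1$, the coefficient of $t^i$ in a factor of $Q$ is $2^{i-1}\binom{k_l}{i}$. Its valuation is at least $i/2$; for $i=1$ this uses that $k_l$ is even. Hence the coefficients of $Q$ satisfy $\nu_2(Q_i)\ge i/2$.

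By construction, $\nu_2(A_i)\ge i$. Since $Q$ is invertible in $\mathbb Z[[t]]$, (3) also gives $\nu_2(A_i)\ge b$ for $i<r$. Thus $\nu_2(A_i)\ge(i+b)/2$ for $i<r$. Comparing coefficients of $t^{r-1}$ in (3), we obtain
$$b+\nu_2\binom{n_0+r-2}{r-1}\ge\frac{r-1+b}2.$$
By Kummer's theorem, the valuation on the left is at most $\log_2(2n)$. So $e\ge n+r-3-2\log_2n$, and the claim follows from $\operatorname{ind}\Omega\ge2e-1$. ∎

### A.3 Main Proof

#### Proof of Theorem 1, part 1

**Step 0: Reduction to pairs of states.** Let $S(V)$ be the unit sphere. Fix a semialgebraic triangulation of $X=S(V)/G$, which has dimension $2n-2$.

Let $T=G\times G$ act on pairs $(u,v)$, and let $\Gamma$ be generated by $T$ and the exchange $\tau(u,v)=(v,u)$. Every swap has the form
$$\kappa=(g_1,g_2)\tau:\ (u,v)\longmapsto(g_1v,g_2u).$$
Put
$$Y=\{(u,v)\in S(V)^2:\operatorname{dist}(u,Gv)\ge\epsilon\},$$
with $\epsilon>0$ so small that $Y/T$ contains $\widetilde X$. No swap fixes a point of $Y$. In view of (W), our task is to bound $\operatorname{ind}Y$.

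**Step 1: Attaching relative phases.** For each wavenumber $q$ occurring in $V$, let $\Gamma$ act on $\mathbb C^2$ by $\operatorname{diag}(g_1^q,g_2^q)$ and by exchange of coordinates. The traceless Hermitian matrices form a representation $W_q=\mathbb R\oplus\mathbb C$, with
$$(g_1,g_2)(a,b)=\bigl(a,(g_1/g_2)^qb\bigr),\qquad\tau(a,b)=(-a,\bar b).$$
Put $\rho_q=\chi_q(u)\chi_q(v)$. By Lemma 4, the stabilizer of a point with $\rho_q>0$ lies in $\mathbb Z_q\times\mathbb Z_q$, so it acts trivially on $\mathbb C^2$. Hence $W_q$ defines a bundle $\xi_q$ over $\{\rho_q>0\}/\Gamma$ of the type in Lemma 3. Set
$$m_q=\min\{2f(4n),\ \dim_{\mathbb C}V^q\}.$$

We claim that $\gamma(m_q\xi_q)$ vanishes 2-locally on each $\{\rho_q\ge t\}/\Gamma$ with $t>0$. If $m_q=2f(4n)$, this follows from Lemma 3.

Otherwise $m_q=\dim_{\mathbb C}V^q$. The points of $V^q$ with stabilizer exactly $\mathbb Z_q$ form a principal $G/\mathbb Z_q$-bundle over a manifold of dimension $2m_q-1$. By general position, they admit a nowhere vanishing continuous map $\varphi$ into $\mathbb C^{m_q}$ with $\varphi(gx)=g^q\varphi(x)$. By Lemma 4,
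$$\Bigl(|\varphi_i(\pi_qu)|^2-|\varphi_i(\pi_qv)|^2,\ \varphi_i(\pi_qu)\overline{\varphi_i(\pi_qv)}\Bigr)_{i=1}^{m_q}$$
is then a nowhere vanishing section of $m_q\xi_q$. This proves the claim.

Define
$$Y'=\Bigl\{(u,v,(z_q)_q):\ (u,v)\in Y,\ \ z_q=(a_q,b_q)\in W_q^{\oplus m_q},\ \ |z_q|=\rho_q(u,v)\Bigr\}.$$
Attach the variables $z_q$ one at a time. At each stage the bundle is pulled back from $Y/\Gamma$, so Lemma 2 applies. Hence, for every $\eta$,
$$\omega(Y/\Gamma;\eta)\to\omega(Y'/\Gamma;\eta)\quad\text{is 2-locally injective.} \tag{4}$$

**Step 2: Discarding inconsistent phases.** Consider the map
$$\Psi=\bigl(\chi_q(u),\chi_q(v),z_q\bigr)_q$$
on $Y'$. It is equivariant, with swaps exchanging the first two entries. By Lemma 4, each of its three families of entries is supported on a chain under divisibility. The $i$th member of such a chain, counting from zero, is at least $2^i$. By (2),
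$$\dim\Psi(Y')\le s:=\Bigl\lfloor2(1+\log_2n)+3\sum_{i\ge0}\min\{2f(4n),2^{-i}n\}\Bigr\rfloor.$$
Since $f(4n)=o(n)$, dominated convergence gives $s=o(n)$.

Let $Z$ be the set of $y\in Y'$ such that some swap fixes $\Psi(y)$. It is closed, invariant and semialgebraic. Lemma 1(b), applied to $\Psi(Y'\setminus Z)$, gives
$$\operatorname{ind}(Y'\setminus Z)\le s+1. \tag{5}$$

For each wavenumber $k$, define
$$\theta_k=\sum_{q:\ 2q\mid k}\Bigl(\sum_{i=1}^{m_q}b_{q,i}^2\Bigr)^{k/(2q)}.$$
The element $(g_1,g_2)\in T$ multiplies $\theta_k$ by $(g_1/g_2)^k$, and $\tau$ conjugates it.

Suppose that $\kappa=(g_1,g_2)\tau$ fixes $\Psi(y)$. Then $\chi_q(u)=\chi_q(v)$ for all $q$, so $q(u)=q(v)=:q_0$ by Lemma 4. Moreover, $a_q=0$ and $b_q=(g_1/g_2)^q\bar b_q$. It follows that $\sum_ib_{q,i}^2=(g_1/g_2)^q\rho_q^2$. Since $\rho_{q_0}>0$,
$$\theta_k=|\theta_k|\,(g_1/g_2)^{k/2}\ne0\qquad\text{whenever }2q_0\mid k. \tag{6}$$

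**Step 3: A certificate of dimension about $3n$.** Let $u_{(j)}$ be the part of $u$ on level $j$, and let $u_{\ge j}$ be its part on the levels at least $j$. On $Z$, put
$$\delta_j=\operatorname{dist}(u_{\ge j},Gv_{\ge j}),\qquad p_j=\bigl(|u_{(j)}|+|v_{(j)}|\bigr)\delta_j,\qquad\sigma=\frac{\sum_jjp_j}{\sum_jp_j}.$$
Let $j_+$ be the largest $j$ with $\delta_j>0$; it exists because $\delta_0\ge\epsilon$. Then $p_{j_+}>0$, since otherwise $\delta_{j_++1}=\delta_{j_+}$. So $\sigma$ is well defined, continuous, semialgebraic and $\Gamma$-invariant.

Both $u$ and $v$ have lowest nonzero level $j_-=\nu_2(q_0)$. Therefore
$$j_-\le\sigma\le j_+. \tag{7}$$

For each mode $l$, write $\theta=\theta_{k_l}$ and define
$$h_l=\bigl(u_lv_l,\ |u_l|^2-|v_l|^2\bigr),\qquad w_l=\bigl(|\theta|u_l-\theta v_l,\ |\theta|v_l-\bar\theta u_l\bigr).$$
The pair $w_l$ transforms under $\Gamma$ exactly as $(u_l,v_l)$ does. The map $h_l$ is a Hopf map; a similar saving of one dimension in four appears in [18]. It is equivariant for a linear action, in which $(g_1,g_2)\tau$ multiplies the first entry by $(g_1g_2)^{k_l}$ and negates the second.

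Set
$$\Phi_l=\Bigl((\sigma-j_l+\tfrac12)_+\,h_l,\ \ (\tfrac12-|\sigma-j_l|)_+\,(u_l,v_l),\ \ (j_l-\sigma+\tfrac12)_+\,w_l\Bigr).$$
Then $\Phi=(\Psi,\sigma,\Phi_1,\dots,\Phi_n)$ is a continuous semialgebraic equivariant map from $Z$ to a representation of $\Gamma$.

To bound the dimension of its image, fix the values of $\Psi$ and $\sigma$. This fixes every $\theta_k$. There are three cases.

* If $j_l\le\sigma-\frac12$, only $h_l$ is recorded, and it contributes at most three real dimensions.
* If $|j_l-\sigma|<\frac12$, then $\Phi_l$ is a function of $(u_l,v_l)$ and contributes at most four. This occurs on at most one level.
* If $j_l\ge\sigma+\frac12$, only $w_l$ is recorded. It contributes at most two, because it vanishes when $\theta=0$, and otherwise its second entry is $-\bar\theta/|\theta|$ times its first.

By (2), the total is at most $3n+\mu_1$. Thus
$$\dim\Phi(Z)\le3n+\mu_1+s+1. \tag{8}$$

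**Step 4: No swap fixes the certificate.** Suppose that $\kappa=(g_1,g_2)\tau$ fixes $\Phi(y)$, and put $\zeta=g_1g_2$. Choose a mode $l$ of level $j_-$ with $u_l\ne0$. By (7), $h_l$ is recorded with positive weight. Hence $|v_l|=|u_l|$ and $\zeta^{k_l}=1$.

Let $p$ be the odd part of $k_l$. Since $\kappa^2=(\zeta,\zeta)$, the element $\kappa^p$ is again a swap fixing $\Phi(y)$, and the product of its two components is $\zeta^p$. Replacing $\kappa$ by $\kappa^p$, we may assume that
$$\zeta^{2^{j_-}}=1. \tag{9}$$

We now show that $u_l=g_1^{k_l}v_l$ for every mode with $j_l\ge j_+$. This is clear if $u_l=v_l=0$. Otherwise $q_0\mid k_l$, and there are two cases.

* If $j_l=j_-$, then (7) forces $\sigma=j_l$. So $(u_l,v_l)$ is recorded, and it is fixed by $\kappa$. This gives $u_l=g_1^{k_l}v_l$.
* If $j_l>j_-$, then $2q_0\mid k_l$. By (6) and (9), $\theta_{k_l}=|\theta_{k_l}|g_1^{k_l}\ne0$. The first entry of $w_l$ is therefore $|\theta_{k_l}|(u_l-g_1^{k_l}v_l)$. The swap $\kappa$ replaces it by $g_1^{k_l}$ times the second entry, which is its negative. Since $j_l\ge\sigma$, the pair $w_l$ is recorded, so this entry is zero.

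Thus $\delta_{j_+}=0$, a contradiction. Lemma 1(b) and (8) now give
$$\operatorname{ind}Z\le3n+\mu_1+s+2. \tag{10}$$

**Step 5: Constructing the encoder.** By (5), (10) and Lemma 1(a),
$$\operatorname{ind}Y'\le d':=3n+\mu_1+2s+3.$$
Let $\lambda$ be the real line bundle of the double cover $Y/T\to Y/\Gamma$. Odd maps into $\mathbb R^{d'}$ are the sections of $d'\lambda$. So $\gamma(d'\lambda)$ pulls back to zero on $Y'/\Gamma$, and by (4) it is annihilated by an odd integer.

It is also annihilated by a power of two. Indeed, it pulls back to zero on the double cover, where $\lambda$ is trivial. Pullback followed by transfer is multiplication by a class $2+\beta$, where $\beta$ restricts to zero at each point and is therefore nilpotent.

Hence $\gamma(d'\lambda)=0$. Since $\dim(Y/\Gamma)\le4n<2(d'-1)$, (E) gives $\operatorname{ind}Y\le d'$. Since $2d'\ge3(2n-1)$, (W) gives a piecewise linear embedding $\iota:X\to\mathbb R^{d'}$. Finally,
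$$E(u)=|u|\bigl(1,\iota([u/|u|])\bigr),\qquad E(0)=0,$$
is a proper semialgebraic invariant encoder with $d'+1=3n+\mu_1+o(n)$ coordinates. ∎

#### Proof of Theorem 1, part 2, and of Theorem 2

Fix $1\le c\le n$ and a closed invariant semialgebraic set $N$ of codimension at least $c$. Put $r=\lceil c/2\rceil$.

**Step 1: A family avoiding the singular set.** By (2), the set $N'=N\cup V^2$ also has codimension at least $c$. For $A\in\mathbb C^{n\times r}$, consider the equivariant map
$$\varphi_A:S^{2r-1}\to V,\qquad\varphi_A(z)_l=\sum_{i=1}^rA_{li}z_i^{k_l}.$$
For fixed $z$, the map $A\mapsto\varphi_A(z)$ is linear and onto. So the set of pairs $(A,z)$ with $\varphi_A(z)\in N'$ has dimension at most $2nr+2r-1-c$. Its nonempty fibers over $A$ contain circles, so its projection has dimension at most $2nr+2r-2-c<2nr$.

We can therefore choose $\varphi=\varphi_A$ with image disjoint from $N'$. Take $\epsilon>0$ smaller than the distance between these two sets. On the space $\Omega$ of Lemma 5, put
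$$x^\pm=\varphi(z)\pm w.$$
The set $K=x^+(\Omega)=x^-(\Omega)$ is compact, invariant and disjoint from $N'$.

**Step 2: Equivalent pairs have small index.** Let $Z=\{(z,w)\in\Omega:x^+\in Gx^-\}$, a closed invariant set. At a point of $Z$, the two states have a common stabilizer $\mathbb Z_q$. If $x^+=gx^-$, then $g^q$ does not depend on the choice of $g$. It is $G$-invariant, and it is inverted by $w\mapsto-w$.

We claim that $g^q\ne\pm1$. Otherwise $g^2$ fixes $x^-$, so $g$ exchanges $x^+$ and $x^-$. Then $g\varphi(z)=\varphi(z)$ and $gw=-w$. Since $\varphi(z)\notin V^2$, the element $g$ has odd order. This forces $w=0$, which is impossible.

Let $Z_i\subset Z$ be the set where $q$ has exactly $i$ prime factors, counted with multiplicity. Near any point, stabilizers are subgroups of the stabilizer at that point. Hence $\bigcup_{i'\ge i}Z_{i'}$ is closed, and $q$ is locally constant on $Z_i$. By compactness of $G$ and uniqueness of $g^q$, the function $g^q$ is continuous on $Z_i$. So $\operatorname{Im}g^q$ is a nowhere vanishing odd function there.

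Since $q\le n$, repeated use of Lemma 1(a) gives
$$\operatorname{ind}Z\le a:=1+\lfloor\log_2n\rfloor.$$

**Step 3: The lower bounds.** Extend a nowhere vanishing odd map on $Z$ to an odd map $\psi:\Omega\to\mathbb R^a$. The compact set $\psi^{-1}(0)$ misses $Z$. Hence there is $\delta>0$ such that $\operatorname{dist}(x^+,Gx^-)\ge\delta$ on this set.

Let $E:K\to\mathbb R^d$ be continuous and invariant, with $d<2n+c-5\log_2n-8$. Lemma 5 gives $d+a<\operatorname{ind}\Omega$. The odd map
$$\bigl(E(x^+)-E(x^-),\ \psi\bigr)$$
therefore has a zero. At this zero, $E(x^+)=E(x^-)$ and $\operatorname{dist}(x^+,Gx^-)\ge\delta$.

This proves the lower bound in Theorem 2. Taking $N=\emptyset$ and $c=n$, and rescaling $K$ and $\delta$, proves part 2 of Theorem 1.

**Step 4: The upper bound in Theorem 2.** Let $I:V\to\mathbb R^M$ be an invariant polynomial map that separates orbits. Its image has dimension $2n-1$. Put $d=2n+c-1$.

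For distinct $y,y'\in I(V)$, the condition $Ay=Ay'$ has codimension $d$ among linear maps $A:\mathbb R^M\to\mathbb R^d$. For generic $A$, the set of such pairs therefore has dimension at most
$$2(2n-1)-d=2n-1-c.$$
Let $N$ be the preimage under $I$ of the closure of its first projection. Then $N$ is closed, invariant and semialgebraic, with $\dim N\le2n-c$. The map $A\circ I$ is an invariant encoder on $V\setminus N$.

Finally, for $c\ge n$ we have $d_n(V)\le d_c(V)\le d_*(V)$. Together with part 1 of Theorem 1, this gives the uniform asymptotic formula. ∎
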